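# The $O(\sqrt nL)$ Iteration Bound for Homogeneous and Self-Dual Path-Following Algorithms Is Tight

Claude

*Autonomous unpublished manuscript*

**Abstract:** The homogeneous and self-dual (HSD) algorithm reduces the complementarity gap of a linear program by a factor $2^L$ in $O(\sqrt nL)$ iterations, where $n$ is the number of variables and $L$ is the bit length of the integer data. We prove a matching lower bound. For all large $n$ and all $L$ between $C_0n$ and $2^{c_0n}$, with absolute constants $C_0,c_0$, we construct a problem of length at most $L$ that requires $\Omega(\sqrt nL)$ Newton steps. The centering parameters and step sizes may be any numbers in $[0,1]$, even if chosen with hindsight. The iterates need only keep each complementarity product above a fixed fraction of the average, and the initial point may have any entries between $2^{-c_0L}$ and $2^{c_0L}$. In particular, $\Omega(n^{3/2})$ steps are needed on sparse problems with entries $0,\pm1,\pm2$. If the products are also bounded above by a fixed multiple of their average, the bound holds for arbitrary directions, and for the total degree of any piecewise polynomial trajectory. Both results also hold for feasible primal-dual algorithms.

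**Key words:** Linear programming, homogeneous and self-dual model, interior-point algorithm, iteration lower bound

## 1 Introduction

We are concerned with the primal-dual pair of linear programs

$$
\begin{array}{llll}
(LP) & \text{minimize } c^Tx & \text{subject to} & Ax=b,\ x\ge0,\\
(LD) & \text{maximize } b^Ty & \text{subject to} & A^Ty+z=c,\ z\ge0,
\end{array}
$$

where $x\in R^n$ and the data are integers. The *length* of the data is the total number of bits in the nonzero entries of $A,b,c$. Counting the zeros as well makes no difference to our results when $L\ge n^2$.

Renegar [16] solved problems of length $L$ in $O(\sqrt nL)$ Newton steps. Kojima et al. [5] and Monteiro and Adler [12] obtained the same bound for primal-dual algorithms. Ye et al. [22] removed the need for a feasible start. In the simplified form of Xu et al. [19], their HSD algorithm looks for a strictly complementary solution of

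$$
Ax=b\tau,\qquad z=c\tau-A^Ty,\qquad \kappa=b^Ty-c^Tx \tag{1}
$$

with $(x,\tau,z,\kappa)\ge0$. Each of these algorithms runs until the average complementarity product $\mu$ has been reduced by a factor $2^{\Theta(L)}$.

Xu and Ye [20] gave a generic HSD algorithm with two direction parameters and a step size. They optimized all three within their analysis of the 2-norm neighborhood $\mathcal N(\beta)$, for every $0<\beta<1$, and the rate was still $1-\Theta(1/\sqrt n)$. They took this as a sign that the worst-case bound would be difficult to improve in that neighborhood. Their calculation limits one method of proof. It leaves open whether any problem needs $\sqrt nL$ steps, and whether better parameters in a wider neighborhood would help.

Lower bounds are known for the two factors separately. Sonnevend et al. [17] and Todd and Ye [18] showed that a constant reduction of the gap can take $\Omega(n^{1/3})$ steps. The latter result covers long-step algorithms in wide neighborhoods. Redundant Klee-Minty cubes give bounds close to $\sqrt n$ for methods that stay near the central path; see Deza et al. [3], Nematollahi and Terlaky [14], and Mut and Terlaky [13]. None of these counts contains the factor $L$. Allamigeon et al. [1] gave a bound exponential in $n$, but it does not exceed the length of their data. To our knowledge, no family of problems was known to require the product $\sqrt nL$.

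We construct such a family. Section 2 describes the algorithms, which include those of [20] under the one-sided centrality condition of [20, Corollary 3]. Section 3 gives the problems. Section 4 proves the $\Omega(\sqrt nL)$ bound for Newton steps of size at most one in a one-sided neighborhood (Theorem 7), and for arbitrary trajectories in a two-sided neighborhood (Theorem 8). Section 5 treats feasible algorithms.

Four ingredients come from earlier work. The recursion (5) below is that of [1], with different constants. Comparing a point with the coordinatewise maxima over a level set is the idea behind the max central path of [2]. Repeated constraints are used as in [3]. A finely discretized conic was used by Powell [15] to slow down Karmarkar's algorithm.

The main new difficulty is that a one-sided neighborhood allows some products to be far above average, and such products permit long steps. We spread $\Theta(n)$ facets over $\Theta(\sqrt n)$ scales, so that the typical facet must have a product of average size. We then show that Newton steps cannot move weight to the facets where it will be needed (Lemma 6).

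## 2 Admissible HSD algorithms

We suppress $y$ and write $p=(x,\tau,z,\kappa)$, with $x_{n+1}=\tau$ and $z_{n+1}=\kappa$. Put

$$
\mu=\frac1{n+1}\sum_{i=1}^{n+1}x_iz_i,\qquad \omega_i=\frac{x_iz_i}{\mu},\qquad \langle p,p'\rangle=\sum_{i=1}^{n+1}(x_iz_i'+z_ix_i').
$$

We call $\omega_i$ the *weight* of index $i$. The weights sum to $n+1$. Let $\mathcal L$ be the subspace of all $p$, of any sign, that satisfy (1) for some $y$. Substitution shows that $\langle p,p'\rangle=0$ for $p,p'\in\mathcal L$.

Fix $0<\beta<1$ and an initial point $p^0>0$ whose weights are at least $\beta$. With $\theta=\mu/\mu^0$, define

$$
\mathcal W(\beta)=\{p>0:\ p-\theta p^0\in\mathcal L,\ \ \omega_i\ge\beta\text{ for all }i\}.
$$

The first condition holds when the residuals of (1) decrease in proportion to $\mu$, as they do in [20, Lemma 2]. The second defines the wide neighborhood of [6, 10] around the corresponding path on the central surface [11]. Iterates in $\mathcal N(\beta)$ belong to $\mathcal W(1-\beta)$.

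**Admissible HSD algorithm**

Set $p\leftarrow p^0$. While $\mu>2^{-L}\mu^0$ do

1. Choose a centering parameter $\sigma\in[0,1]$, a step size $\alpha\in[0,1]$, and targets $q_i\in[\beta,1/\beta]$ with average 1. Let $\delta=\alpha(1-\sigma)$.

2. Find $\Delta p$ from
$$
\Delta p+\delta p\in\mathcal L,\qquad z_i\Delta x_i+x_i\Delta z_i=\alpha(\sigma q_i\mu-x_iz_i),\quad i=1,\dots,n+1. \tag{2}
$$

3. Set $p\leftarrow p+\Delta p$. The choices in 1 must be such that this point lies in $\mathcal W(\beta)$.

No rule for making the choices is assumed. The usual Newton direction has $q_i=1$. The step of [20] with parameters $\gamma,\eta,\alpha^k$ is the case

$$
q_i=1,\qquad \sigma=\frac{\gamma}{2\gamma+2\eta-1},\qquad \alpha=\alpha^k(2\gamma+2\eta-1).
$$

Thus $\sigma\le1$ follows from condition (12) of that paper, and $\alpha\le1$ is the first of the two bounds in its condition (13). The second bound is not imposed here. The residual-free choice $\eta=0$ is included, as are pure predictor and corrector steps.

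**Lemma 1.** *An admissible step satisfies $\sum_{i=1}^{n+1}\Delta x_i\Delta z_i=0$ and multiplies $\mu$ by $1-\delta$. For $0\le\nu\le1$, the step $\nu\Delta p$ is admissible with parameters $\sigma,\nu\alpha,q$.*

**Proof.** By (2), $\langle\Delta p,p\rangle=-\delta(n+1)\mu$. Also $\langle p,p\rangle=2(n+1)\mu$. Hence

$$
0=\langle\Delta p+\delta p,\Delta p+\delta p\rangle=\langle\Delta p,\Delta p\rangle .
$$

The $i$th product at $p+\nu\Delta p$ is

$$
(1-\nu\alpha)x_iz_i+\nu\alpha\sigma q_i\mu+\nu^2\Delta x_i\Delta z_i,
$$

so the average product is $(1-\nu\delta)\mu$. If $\Delta x_i\Delta z_i\ge0$, the $i$th product is at least $\beta(1-\nu\delta)\mu$ because $\omega_i,q_i\ge\beta$. Otherwise it is concave in $\nu$, and the same bound follows from the cases $\nu=0,1$. Positivity and the subspace condition follow by convexity.

Q.E.D.

Below, $\lesssim$, $\gtrsim$, $\asymp$, $O(\cdot)$ and the letter $C$ involve constants that depend only on $\beta$. We assume that $n$ is large in terms of $\beta$. The constants used to build the problems, including those in exponents $O(\Lambda)$, are absolute.

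## 3 A family of linear programs

Let $N$ be a large power of two, and let $r$ be an integer with $2^r\ge N$ and $r\le N^2$. Put

$$
\Lambda=2^rN,\qquad s=\Lambda/N^2,\qquad \epsilon=2^{-C_1\Lambda},\qquad T_i=2^{N2^{r+1-i}}\quad(0\le i<r).
$$

The integer $C_1>8$ is an absolute constant, fixed in the proof of Lemma 4. We shall have $n\asymp N^2$ and $L\asymp\Lambda$.

Let $t_j$, $j\in J=\{1,\dots,N^2\}$, be the numbers $2^k(N+l)$, $0\le k,l<N$, in increasing order. Their logarithms $\xi_j=\ln t_j$ lie in $[0,N]$, extend from $\ln N$ beyond $N\ln2$, and satisfy

$$
\frac1{2N}\le\xi_{j+1}-\xi_j\le\frac1N. \tag{3}
$$

The problem has $2r+3$ nonnegative *parameters* $u_0,v_0,\dots,u_r,v_r,h$. Writing $u=u_r$ and $v=v_r$, it is

$$
\text{minimize } \epsilon v_0\quad\text{subject to}\quad u_0\le\epsilon, \tag{4}
$$
$$
u_{i+1}\le u_i,\qquad u_{i+1}\le v_i,\qquad T_iv_{i+1}\le u_i+v_i\qquad(0\le i<r), \tag{5}
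$$
$$
t_j^2u-2t_jh+v\ge0\qquad(j\in J). \tag{6}
$$

The optimal value is zero. The *facets* (6) approximate the cone $h\le\sqrt{uv}$.

We put this problem in standard form. The variables $x_i$ are the parameters, the slacks of (4)–(6), and the auxiliary variables below. Each variable that is not a parameter is defined by one equation in terms of earlier variables, so $A$ has full row rank.

- **Constants.** The equations $k_0=1$ and $2^sk_{l+1}=k_l$ produce the constant $\epsilon$ in (4) after $C_1N^2$ steps. Let $I_0$ index these variables.
- **Objective.** The equations $d_0=2v_0$ and $2^s(d_{l+1}-v_0)=d_l-v_0$ produce $d=(1+\epsilon)v_0$ after $C_1N^2$ steps. We take $c^Tx=d-v_0$.
- **Multiples.** Each $T_iv_{i+1}$ is produced by a chain of multiplications by $2^s$, the last factor possibly being smaller. The multiples $2^ku$ and $2^kh$, $k\le3N$, are produced by doubling.
- **Facets.** The slack $f_{k,l}$ belonging to $t_j=2^k(N+l)$ is the variable $x_j$. It is defined, using the multiples above, by
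$$
\begin{aligned}
f_{k,0}&=N^24^ku-2N2^kh+v,\\
f_{k,1}&=f_{k,0}+2N4^ku+4^ku-2^{k+1}h,\\
f_{k,l+1}&=2f_{k,l}-f_{k,l-1}+2\cdot4^ku.
\end{aligned}
$$
- **Copies.** There are $N^2$ copies of each of $u,v,h$, indexed by $I_u,I_v,I_h$.

Since $\sum\log_2T_i\le4\Lambda=4sN^2$, there are at most $C_2N^2$ variables for an absolute constant $C_2$. Given $n$, take the largest power of two $N$ with $C_2N^2\le n$, and add copies of $u$ until there are exactly $n$ variables. Each row of $A$ has at most five nonzero entries. All data are integers of absolute value at most $2^s$, and their length is at most $C_3\Lambda$ for an absolute constant $C_3$.

Let $C_0=\max\{C_3,3C_1\}$ and $c_0=1/(8C_0C_2)$. Given $L$ with $C_0n\le L\le2^{c_0n}$, take the largest $r$ with $2^r\le NL/(C_0n)$. Then $2^r\ge N$, $r\le N^2$, and

$$
c_0L\le\Lambda\le L/C_0,\qquad s\le L/(C_0n),\qquad 2^{-L}\le\epsilon^3. \tag{7}
$$

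We call this problem $LP(n,L)$. Its length is at most $L$, and it does not depend on $\beta$.

Under the additional constraint $v_0\le g$, the largest values allowed by (4) and (5) are

$$
U_0=\epsilon,\quad V_0=g,\qquad U_{i+1}=\min\{U_i,V_i\},\quad V_{i+1}=(U_i+V_i)/T_i.
$$

These functions of $g>0$ are positive, concave and nondecreasing. Hence changing $g$ by a bounded factor changes them by a bounded factor. Put $\varphi(g)=\frac12\ln(V_r/U_r)$.

**Lemma 2.** *The interval $[2^{-4\Lambda}\epsilon,\epsilon]$ contains $2^{r-1}$ disjoint closed intervals, called sweeps, each of which is mapped monotonically by $\varphi$ onto $[N/4,N/2]$. On a sweep, $\frac14\le|d\varphi/d\ln g|\le\frac12$.*

**Proof.** With $\lambda_i=\ln(V_i/U_i)$ and $\ell_i=\ln T_i$, we have $\lambda_{i+1}=\ln(1+e^{|\lambda_i|})-\ell_i$. Prescribe the signs of $\lambda_0,\dots,\lambda_{r-1}$, with $\lambda_0<0$. Starting from $\lambda_r\in[N/2,N]$, solve backwards:

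$$
\lambda_i=\pm\ln\left(e^{\lambda_{i+1}+\ell_i}-1\right).
$$

We claim that $|\lambda_{i+1}|\le\ell_i-N$. This is true for $i=r-1$, since $\ell_{r-1}=4N\ln2$. If it holds for $i$, then $N\le\lambda_{i+1}+\ell_i\le2\ell_i-N$, and so $0<|\lambda_i|\le2\ell_i-N$. As $2\ell_i=\ell_{i-1}$, the claim follows. It also gives $|\lambda_0|\le2\ell_0=4\Lambda\ln2$.

Each backward map has derivative between $1$ and $(1-e^{-N})^{-1}$ in absolute value. Since $r\le N^2$, we get $1\le|d\lambda_0/d\lambda_r|\le2$. Different sign patterns give disjoint intervals of $\lambda_0=\ln(g/\epsilon)$.

Q.E.D.

A vector $z$ has the form $c-A^Ty$ exactly when $(c-z)^Tx$ is constant on $\{Ax=b\}$. In particular, the entries $z_i$, $i\in I_0$, may be changed freely.

**Lemma 3.** *There is a feasible pair $(\hat x,\hat z)$ with $\hat z_i=0$ for $i\in I_0$ and*

$$
2^{-O(\Lambda)}\epsilon\le\hat x_i,\hat z_i\le2^{O(\Lambda)}\epsilon\qquad(i\notin I_0).
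$$

*The constants in the exponents do not depend on $C_1$.*

**Proof.** Consider (4)–(6) and the sign constraints on the parameters, with $\epsilon$ replaced by 1. This problem has an interior point and a nonempty bounded optimal set. It therefore has a strictly positive vector of slacks and a strictly positive feasible vector of multipliers.

The coefficients of $u,v,h$ are at most $2^{4N}$. Those of $v_{i+1}$ are at most $T_i$, and all others are at most 1, in absolute value. There are $2r+3$ columns, so every subdeterminant is at most $2^{O(\Lambda)}$. Maximize the smallest slack, and separately the smallest multiplier, up to the value 1. By Cramer's rule, optimal vertices of these two problems give slacks and multipliers between $2^{-O(\Lambda)}$ and $2^{O(\Lambda)}$.

Multiplying both vectors by $\epsilon$ gives a pair for (4)–(6) as stated. Every auxiliary variable outside $I_0$ is a parameter times a factor in $[1,2^{2\Lambda}]$. Split the multiplier of each sign constraint equally among the parameter and its multiples, and divide each share by the corresponding factor.

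Q.E.D.

From now on, assume that **all entries of $p^0$ lie in $[2^{-\Lambda},2^\Lambda]$**. Put

$$
\zeta=\kappa^0+\sum_{i\in I_0}\hat x_iz_i^0,\qquad \tau_*=\frac{(n+1)\mu^0}{\zeta},\qquad g(p)=\frac{n\mu}{\epsilon\tau_*^2}.
$$

The numbers $\mu^0,\zeta,\tau_*$ lie between $2^{-O(\Lambda)}$ and $2^{O(\Lambda)}$. We say that $p$ *lies in a sweep* if $g(p)$ does.

For $p\in\mathcal W(\beta)$, let $\tilde p=p-\theta p^0$. Since $A\tilde x=b\tilde\tau$, the vector $\tilde x$ is constant on each of $I_u,I_v,I_h$. We denote these three values by $u,v,h$ from here on. They vary affinely along a step. When $u,v>0$, put $\xi=\frac12\ln(v/u)$. Then

$$
\tilde x_j=t_j^2u-2t_jh+v=2t_j\left(\sqrt{uv}\,\cosh(\xi_j-\xi)-h\right)\qquad(j\in J). \tag{8}
$$

**Lemma 4.** *Let $p\in\mathcal W(\beta)$ lie in a sweep, and let $g=g(p)$. Then*

*(a) $\theta x_i^0\le\sqrt\epsilon\,x_i$ and $\theta z_i^0\le\sqrt\epsilon\,z_i$ for $i\le n$, $i\notin I_0$;*

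*(b) $\xi=\varphi(g)+O(1)$ and $\sqrt{uv}\lesssim h\le(1+N^{-2})\sqrt{uv}$;*

*(c) $x_i<z_i$ for $i\in I_v$.*

**Proof.** (a) As $g\le\epsilon$, we have $\theta\le2^{O(\Lambda)}\epsilon^2$. Expanding $\langle\tilde p,\tilde p\rangle=0$ gives

$$
\langle p,p^0\rangle=(n+1)\mu^0(1+\theta), \tag{9}
$$

so $\tau\le2^{O(\Lambda)}$. The vector $\hat p=(\hat x,1,\hat z,-\hat x^T\hat z)$ belongs to $\mathcal L$. From $\langle\tilde p,\hat p\rangle=0$ we get

$$
x^T\hat z+z^T\hat x+\kappa=\tau\,\hat x^T\hat z+\theta\langle p^0,\hat p\rangle\le2^{O(\Lambda)}\epsilon^2 .
$$

Hence $\kappa$, all $z_i$, and the $x_i$ with $i\le n$, $i\notin I_0$, are at most $2^{O(\Lambda)}\epsilon$. For the latter indices,

$$
\frac{\theta x_i^0}{x_i}=\frac{x_i^0z_i}{\mu^0\omega_i}\le2^{O(\Lambda)}\epsilon,
$$

and likewise with $x$ and $z$ exchanged. For $i\in I_0$ we have $\tilde x_i=\hat x_i\tilde\tau$. Thus the left side of (9) differs from $\zeta\tilde\tau$ by at most $2^{O(\Lambda)}\epsilon$, and

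$$
|\tilde\tau/\tau_*-1|\le2^{O(\Lambda)}\epsilon.
$$

None of these exponents depends on $C_1$ or $\beta$, since $n,1/\beta\le2^\Lambda$ for large $n$. We now fix $C_1$ so that the factors $2^{O(\Lambda)}$ above are at most $\epsilon^{-1/2}$, and so that

$$
\epsilon^{-1/2}\le g(p^0)\le\epsilon^{-3/2}. \tag{10}
$$

This proves (a), and it gives $\tilde\tau\asymp\tau_*$.

(b) Let $x'=\tilde x/\tilde\tau$. Let $z'$ be $\tilde z/\tilde\tau$ with its entries in $I_0$ replaced by zero. By (a), this is a feasible pair, say with $z'=c-A^Ty'$. Its gap $G$ satisfies

$$
G\asymp n\mu/\tau_*^2=\epsilon g,\qquad x_i'z_i'\gtrsim G/n\quad(i\notin I_0).
$$

The optimal value is zero, so $c^Tx'\le G$ and $-b^Ty'\le G$. Put $U=U_r(G/\epsilon)$ and $V=V_r(G/\epsilon)$. The first inequality gives $u\le\tilde\tau U$ and $v\le\tilde\tau V$.

The parameters $U_i(G/\epsilon)$, $V_i(G/\epsilon)$ and $\sqrt{UV}$ define a feasible point $x''$ with objective value $G$. Therefore

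$$
(z')^Tx''=G-b^Ty'\le2G.
$$

Each of the at least $N^2$ indices in $I_u$ contributes $z_i'U\gtrsim G\tilde\tau U/(nu)$ to this sum. It follows that $u\gtrsim\tilde\tau U$. In the same way, $v\gtrsim\tilde\tau V$ and $h\gtrsim\tilde\tau\sqrt{UV}$. Consequently

$$
u\asymp\tau_*U_r(g),\qquad v\asymp\tau_*V_r(g),\qquad h\gtrsim\sqrt{uv},
$$

and $\xi=\varphi(g)+O(1)$. By (3), some $j$ has $|\xi_j-\xi|\le1/N$. Since $\tilde x_j>0$, equation (8) gives $h\le\sqrt{uv}\cosh(1/N)\le(1+N^{-2})\sqrt{uv}$.

(c) We have $U_{i+1}V_{i+1}\le2U_iV_i/T_i$ and $V_r/U_r\le e^N$. Thus $V_r(g)^2\le e^N2^r\epsilon g/T_0\le2^{-\Lambda}\epsilon g$. For $i\in I_v$ this gives $x_i^2\lesssim n2^{-\Lambda}\mu$. So $x_i^2<\beta\mu\le x_iz_i$ for large $n$.

Q.E.D.

## 4 $\Omega(\sqrt nL)$-iteration lower bounds

We first show that a sweep is expensive if the facet weights stay below a fixed profile with bounded average. The reason is that the multipliers must concentrate on the few facets nearest to $\xi$.

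**Lemma 5.** *Let $B_j\ge0$, $j\in J$, satisfy $\sum_jB_j\lesssim N^2$. There is a linear function $F(z)$, depending only on $N$, $\beta$ and the $B_j$, with the following property. Suppose that a continuous curve in $\mathcal W(\beta)$ lies in a sweep, satisfies $\omega_j\le B_j$ for $j\in J$, and contains points with $\xi=0.3N$ and with $\xi=0.45N$. Then $F$ changes sign $\gtrsim N^2$ times along it.*

**Proof.** Put $\pi_j=2t_jz_j\sqrt{uv}/\mu$. Increasing the parameter $h$ alone is a direction annihilated by both $A$ and $c^T$, so it is orthogonal to $\tilde z$. Its entries are $-2t_j$ on $J$, positive on the multiples of $h$, and zero elsewhere. By Lemma 4,

$$
\sum_{j\in J}2t_jz_j\ge\sum_{j\in J}2t_j\tilde z_j\ge\sum_{i\in I_h}\tilde z_i\gtrsim\frac{N^2\mu}{h}.
$$

Hence $\sum_j\pi_j\ge c_1N^2$ for some $c_1=c_1(\beta)>0$.

Suppose that $\xi=\xi_i$ and $|j-i|\ge4$. By (3) and Lemma 4(b),

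$$
\cosh(\xi_j-\xi)-\frac h{\sqrt{uv}}\ge\frac{(j-i)^2}{8N^2}-\frac1{N^2}\ge\frac{(j-i)^2}{16N^2}.
$$

Since $z_j\le B_j\mu/\tilde x_j$, equation (8) gives

$$
\pi_j\le16N^2B_j/(j-i)^2. \tag{11}
$$

For an integer $K\ge4$, call $i\in J$ *good* if

$$
\sum_{j:\,|j-i|>K}\frac{B_j}{(j-i)^2}<\frac{c_1}{32}.
$$

The left sides sum over $i$ to at most $2\sum_jB_j/K$. We can therefore fix $K\lesssim1$ so that at most $N^2/16$ indices are not good. By (3), at least $N^2/8$ indices have $\xi_i\in[0.3N,0.45N]$. Among them choose good indices $i_1<\dots<i_m$ whose differences exceed $2K$, with $m\ge N^2/(32K+16)$. Define

$$
F(z)=\sum_{l=1}^m(-1)^l\sum_{j:\,|j-i_l|\le K}t_jz_j .
$$

When $\xi=\xi_{i_l}$, inequality (11) shows that the $l$th block carries more than half of $\sum_j\pi_j$. So $F$ has the sign $(-1)^l$ there. By continuity, the curve passes through the values $\xi_{i_1},\dots,\xi_{i_m}$ in this order or in the reverse order.

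Q.E.D.

At any one point, the weights themselves form a profile with bounded average, because $n\lesssim N^2$. The next lemma shows that the profile at the first iterate of a sweep remains valid, up to a constant, for the rest of that sweep.

**Lemma 6.** *(a) Along a line segment in $\mathcal W(\beta)$ that is part of an admissible step and lies in a sweep, $\xi$ and $\ln\mu$ change by $O(1)$.*

*(b) Let $p^k,\dots,p^{k'}$ be consecutive iterates of an admissible algorithm that lie in one sweep. Then $\omega_j(p)\lesssim\omega_j(p^k)$ for every $j\in J$ and every point $p$ on the polygon joining them.*

**Proof.** (a) Use primes for the second endpoint. Choose $\nu\in(0,1)$ with $(1-\nu)\sqrt{uv}=\nu\sqrt{u'v'}$, and call this common value $M$. At the corresponding point of the segment, the values of $u$ and $v$ are

$$
M(e^{-\xi}+e^{-\xi'})\qquad\text{and}\qquad M(e^{\xi}+e^{\xi'}).
$$

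Their geometric mean is $2M\cosh((\xi-\xi')/2)$. By Lemma 4(b) at the endpoints, the value of $h$ there is at most $4M$. Lemma 4(b) at the intermediate point now gives $|\xi-\xi'|\lesssim1$. So $\varphi(g)$ changes by $O(1)$, and by Lemma 2 so does $\ln\mu$.

(b) Consider one step, or an initial part of one, from $p$ to $p^+$. By (a), $1-\delta\gtrsim1$. Put $P_i=\Delta x_i/x_i$ and $Q_i=\Delta z_i/z_i$. Equation (2) says that $P_i+Q_i=\alpha(\sigma q_i/\omega_i-1)$. Therefore

$$
(1-\delta)\omega_i^+=\omega_i(1+P_i)(1+Q_i)=(1+P_i)\left[(1-\alpha-P_i)\omega_i+\alpha\sigma q_i\right]. \tag{12}
$$

We have $|P_i+Q_i|\le\alpha\beta^{-2}$, and $P_i+Q_i\le0$ when $\omega_i\ge1/\beta$. The factors $1+P_i$ and $1+Q_i$ are positive, so the arithmetic-geometric mean inequality yields

$$
x_i^+z_i^+\le\max\{x_iz_i,\ C\mu\}. \tag{13}
$$

By Lemma 1, $\sum\omega_iP_iQ_i=0$. Thus $\sum\omega_iP_i^2\le\sum\omega_i(P_i+Q_i)^2\lesssim n\alpha^2$. Each of $I_u,I_v,I_h$ has $\gtrsim n$ members, so each contains an index with $|P_i|\lesssim\alpha$. Also $\Delta\tilde x_i=\Delta x_i+\delta\theta x_i^0$. With Lemma 4(a), this gives

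$$
|\Delta u|\lesssim\alpha u,\qquad|\Delta v|\lesssim\alpha v,\qquad|\Delta h|\lesssim\alpha h. \tag{14}
$$

Fix $j\in J$ and put $D=|\xi_j-\varphi(g(p))|\le N$. Call the step *far* if $D\ge D_0$, where $D_0$ is a large constant depending on $\beta$, and *near* otherwise.

Consider a far step with $\xi_j<\varphi(g(p))$. By Lemma 4(b), $t_j^2u+2t_jh\lesssim e^{-D}v$. Hence (8) and (14) give

$$
\tilde x_j=v\left(1+O(e^{-D})\right),\qquad\Delta\tilde x_j=\Delta v+O(\alpha e^{-D}v).
$$

Put $P=\Delta v/v$. Using Lemma 4(a) and $\sqrt\epsilon\le e^{-D}$, we obtain

$$
P_i=P+O(\alpha e^{-D})\qquad\text{for }i=j\text{ and for all }i\in I_v. \tag{15}
$$

If instead $\xi_j>\varphi(g(p))$, the dominant term in (8) is $t_j^2u$. Then (15) and the argument below hold with $u$ and $I_u$ in place of $v$ and $I_v$.

Let $\bar\omega$ and $\bar q$ be the averages of $\omega_i$ and $q_i$ over $I_v$. We have $\bar\omega\asymp1$ at every point of $\mathcal W(\beta)$. Put $S=(1+P)(1-\alpha-P)$. Substituting (15) in (12),

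$$
\begin{aligned}
(1-\delta)\omega_j^+&=S\omega_j+\alpha\sigma(1+P)q_j+O(\alpha e^{-D}\omega_j),\\
(1-\delta)\bar\omega^+&=S\bar\omega+\alpha\sigma(1+P)\bar q+O(\alpha e^{-D}).
\end{aligned} \tag{16}
$$

Here $1+P=v^+/v>0$. The left side of the second equation is $\gtrsim1$, and its right side is $O(1+P)+O(e^{-D})$. So $1+P\gtrsim1$ once $D_0$ is large.

Let $\rho=\omega_j/\bar\omega$. Subtracting $\rho$ times the second equation of (16) from the first cancels $S$:

$$
(1-\delta)\bar\omega^+(\rho^+-\rho)=\alpha\sigma(1+P)(q_j-\rho\bar q)+O(\alpha e^{-D}\rho).
$$

If $\rho\ge2\beta^{-2}$, then $q_j-\rho\bar q\le-\beta\rho/2$. Write $\alpha=\alpha\sigma+\delta$ in the error term. For large $D_0$, the part containing $\alpha\sigma$ is absorbed by the negative first term. This leaves $\rho^+-\rho\le C\delta e^{-D}\rho$. If $\rho<2\beta^{-2}$, then $\rho^+\le C$ by (13). In both cases,

$$
\rho^+\le\max\{\rho,C\}\,(1+C\delta e^{-D}). \tag{17}
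$$

Since $\varphi$ is monotone on the sweep, the steps form three consecutive groups, possibly empty: far, near, and far.

In a far group, consider the steps with $d\le D<d+1$. By Lemma 2, the values of $\ln\mu$ at their starting points lie in an interval of length 4. Since $\delta\le\min\{1,\ln(\mu/\mu^+)\}$, their values of $\delta$ sum to at most 5. Thus $\sum\delta e^{-D}\lesssim1$ over the group, however many steps it has. By (17), $\omega_j$ grows by at most a constant factor in this group.

In the near group, $\mu$ changes by a bounded factor, by Lemma 2 and (a). Hence (13) gives the same conclusion. Multiplying the three factors proves (b).

Q.E.D.

The finite termination procedure of [21, 22] uses $\{i:x_i\ge z_i\}$ as its guess for the support of a strictly complementary primal solution. In $LP(n,L)$ this support contains $I_v$. Indeed, the parameters $U_i(0)$, $V_i(0)$ and $h=0$ are optimal, and $V_r(0)>0$. By Lemma 4(c), the guess is wrong at every point of a sweep.

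**Theorem 7.** *Let $0<\beta<1$, let $n\ge n_0(\beta)$, and let $C_0n\le L\le2^{c_0n}$. The problem $LP(n,L)$ has $n$ variables and integer data of length at most $L$. Let $p^0$ have weights at least $\beta$ and entries in $[2^{-c_0L},2^{c_0L}]$. Then every sequence of admissible steps that reaches $\mu\le2^{-L}\mu^0$ has at least $c(\beta)\sqrt nL$ steps, where $c(\beta)>0$. The guess $\{i:x_i\ge z_i\}$ is wrong at no fewer than $c(\beta)\sqrt nL$ of its iterates.*

**Proof.** By (7), the entries of $p^0$ lie in $[2^{-\Lambda},2^\Lambda]$. By (7) and (10), $g(p)$ starts above $\epsilon$ and ends at most $\epsilon^{3/2}<2^{-4\Lambda}\epsilon$. By Lemma 1, the polygon joining the iterates lies in $\mathcal W(\beta)$, and $g$ is nonincreasing along it. So it traverses each of the $2^{r-1}$ sweeps.

At the two ends of a sweep, $\xi$ equals $N/4+O(1)$ and $N/2+O(1)$. By Lemma 6(a), the sweep contains iterates, and the same estimates hold at the first and last of them. Let $p^k$ be the first, and put $B_j=C\omega_j(p^k)$ with the constant of Lemma 6(b). Then $\sum_jB_j\le C(n+1)\lesssim N^2$.

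By Lemma 5, a linear function changes sign $\gtrsim N^2$ times between the first and last iterates of the sweep. It can do so at most once per step. The number of steps inside sweeps is therefore

$$
\gtrsim2^{r-1}N^2=N\Lambda/2\gtrsim\sqrt nL.
$$

Q.E.D.

If the weights are also bounded above, the Newton equations are not needed.

**Theorem 8.** *Let $\beta,n,L,p^0$ be as in Theorem 7. There is a linear function that changes sign at least $c(\beta)\sqrt nL$ times along every continuous curve in*

$$
\{p\in\mathcal W(\beta):\ \omega_i\le1/\beta\text{ for all }i\}
$$

*leading from $\mu=\mu^0$ to $\mu\le2^{-L}\mu^0$. If such a curve consists of polynomial arcs, their degrees sum to at least $c(\beta)\sqrt nL$.*

**Proof.** For each sweep, take the part of the curve that ends at its first visit to the lower endpoint and begins at the last earlier visit to the upper endpoint. These parts are disjoint. Apply Lemma 5 to each with $B_j=1/\beta$, which gives the same $F$ every time. The number of sign changes is $\gtrsim2^{r-1}N^2\gtrsim\sqrt nL$.

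Mark points of alternating sign along the curve. The first zero of $F$ after each marked point lies on an arc on which $F$ is not identically zero. An arc of degree $d$ contains at most $d$ such zeros.

Q.E.D.

Thus a method of order $d$ whose arcs stay in $\mathcal N(\beta)$ needs $\Omega(\sqrt nL/d)$ iterations, however the arcs are computed.

The algorithm of [20, Theorem 5], started from the all-ones point and run in $\mathcal N(1-\beta)$, is admissible. It multiplies $\mu$ by at most $1-c'(\beta)/\sqrt n$ in each step, for some $c'(\beta)>0$. Together with Theorem 7 and (7), this gives the following corollary.

**Corollary 9.** *Fix $0<\beta<1$, and let $n$ be large and $C_0n\le L\le2^{c_0n}$. From the all-ones point, the least number of admissible steps that reach $\mu\le2^{-L}$ is $\Theta(\sqrt nL)$ in the worst case over problems with $n$ variables and length at most $L$. For $L=C_0n$, the order $n^{3/2}$ is attained with data in $\{0,\pm1,\pm2\}$ and at most five nonzero entries in each row of $A$.*

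## 5 Feasible algorithms

The lower bound is not caused by homogenization. Both $LP(n,L)$ and its dual have interior points, by Lemma 3 and the remark before it. For strictly feasible pairs, let $\mu=x^Tz/n$ and let $\mathcal W(\beta)$ be the set where all $n$ weights are at least $\beta$. Define admissible steps as in Section 2, replacing the first condition in (2) by $A\Delta x=0$ and $\Delta z=-A^T\Delta y$. This includes the path-following algorithms of [5, 6, 12] and the predictor-corrector algorithm of [10].

**Corollary 10.** *Let $\beta,n,L$ be as in Theorem 7. Start from any feasible pair in $\mathcal W(\beta)$ for $LP(n,L)$ with $x^Tz\ge2^{-c_0L}$, and stop when $x^Tz\le2^{-L}$. Then the conclusions of Theorems 7 and 8 hold for feasible steps and feasible curves, respectively.*

**Proof.** Put $\theta=0$, $\tilde\tau=\tau_*=1$ and $g=x^Tz/\epsilon$. By (7), $g$ starts above $\epsilon$ and ends at most $\epsilon^2$, so every sweep is traversed. Lemma 1 holds because $\Delta x^T\Delta z=0$. Lemma 4(a) is now trivial, and the remaining proofs apply without change.

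Q.E.D.

The theorems concern the reduction of $\mu$ along trajectories in a fixed neighborhood. They do not apply when the smallest weight tends to zero. In the one-sided neighborhood, they also do not cover unbounded targets, such as Mehrotra's corrector [9] may produce.

Methods that leave our class can have better bounds. Lee and Sidford [7, 8] follow paths whose weights are adapted to the problem and differ by unbounded factors. Jiang et al. [4] use few outer iterations, each of which solves a nonlinear system. Theorem 7 shows that some departure from the class is necessary: no choice of centering parameters, step sizes or bounded targets within it improves the order $\sqrt nL$.
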